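\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{dev}[1]{\par\medskip\noindent\textbf{Development of #1.}\ }{\hfill$\square$\par\medskip}

\newcommand{\bv}{\mathbf{b}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\Free}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vol}{vol}

\title{Singularity and Accuracy Limits of Polynomial Quaternion Estimators from Two Vector Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
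The two-vector quaternion estimator of Peng and Choukroun is, up to scale, a quadratic polynomial in the measurements. We ask how accurate any single polynomial formula of degree $D$ can be, that is, any estimator without square roots or branches. The attitude is uniformly distributed, the reference vectors are exact and non-collinear, and the measurements carry von Mises--Fisher noise of level $\sigma\to0$. The coefficients may depend on the reference vectors and the relative weights, but not on $\sigma$. In this setting the least degree at which the optimal mean-square error is asymptotically attained is five. The best quadratic formulas have mean-square error of order $\sigma$ instead of $\sigma^2$, and the best cubic and quartic ones lose a constant factor. One QUEST-type step applied to the Peng--Choukroun estimator gives an efficient quintic. For general $D$, the best exponent of $\sigma$ in the excess mean-square error is exactly $2\lfloor 2D/3\rfloor$ if one may switch among several formulas, and $4D/3-\Theta(\sqrt D)$ if one may not. No degree removes the singularity: the best exponent in the probability of a gross error is $\Theta(D^2)$.
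\end{abstract}

\noindent\textbf{Keywords:} Attitude quaternion, Wahba problem, sequential rotations, singularity, mean-square error, polynomial degree

\section{Introduction}\label{sec1}

Two measured directions suffice to determine the attitude of a spacecraft, and much effort has gone into doing so with little computation. TRIAD~\cite{black} matches the first direction exactly. The minimizer of Wahba's loss~\cite{wahba} balances the two directions and is the leading eigenvector of Davenport's matrix. QUEST~\cite{shusteroh} and ESOQ~\cite{markleymortari} read this eigenvector from a column of an adjugate matrix, and closed forms for two observations are given in~\cite{shusteroh,markley,chandra}. These optimal algorithms take square roots. They also contain tests, such as the choice of a sequential rotation, that keep the computation away from the attitudes at which a formula vanishes.

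Peng and Choukroun~\cite{peng} study a far simpler estimator. Given measured vectors $\bv_l$ and reference vectors $\rv_l$, its unnormalized quaternion is
\begin{equation}\label{pc}
\begin{bmatrix}\dv_1\times\dv_2\\ \sv_1^T\dv_2\end{bmatrix},
\qquad \sv_l=\tfrac12(\bv_l+\rv_l),\quad \dv_l=\tfrac12(\bv_l-\rv_l).
\end{equation}
The attitude matrix is a rational function of an unnormalized quaternion, so Eq.~\eqref{pc} yields the attitude by arithmetic alone. Ref.~\cite{peng} lists the singular cases, treats them by sequential rotations, and expands the bias and covariance at nonsingular attitudes. Chandrasekhar~\cite{chandra} obtains the same expression, avoids its singularities by selecting among several versions, and builds optimal solutions from it with the help of square roots.

These works analyze particular formulas. They leave open whether the singularity is a defect of Eq.~\eqref{pc} or of every purely arithmetic formula, and how much accuracy it must cost. The closest general result known to us is topological. Xiang and Li~\cite{xiangli} prove that a continuous map from rotations to unit quaternions errs by $180^\circ$ somewhere, and that four such maps are needed to cover all rotations. This does not settle the matter. On noise-free data, Eq.~\eqref{pc} gives the correct rotation wherever it is nonzero, so its mean error is zero. On noisy data, the TRIAD matrix needs one square root and is smooth at all non-collinear pairs. A limit on accuracy must therefore come from the noise and the algebraic form together. We are not aware of earlier bounds of this kind.

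We derive such bounds for all polynomial formulas, for a uniformly distributed attitude and small noise, with coefficients that are not tuned to the overall noise level. The least degree of an asymptotically efficient formula turns out to be five, and Eq.~\eqref{pc} is the seed of a formula that attains it. For large degree $D$, giving up branches costs $\Theta(\sqrt D)$ in the exponent of the excess error. Two facts underlie these results. First, every formula that agrees with the Wahba solution to high order factors through a power of the QUEST adjugate. Second, every formula fails on a thin layer of data, and the exponent of the layer's width can be made quadratic in $D$, but no larger.

Section~\ref{sec2} sets up the problem and states the results. Section~\ref{sec3} contains the exact formulas and the factorization. Section~\ref{sec4} measures the singular layers. Section~\ref{sec5} develops the mean-square errors, and Section~\ref{sec6} concludes.

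\section{Polynomial Estimation using Two Vector Observations}\label{sec2}

\subsection{Preliminaries}

Vectors are identified with pure Hamilton quaternions, and $\ip{\cdot}{\cdot}$ is the inner product of $\R^4$. A nonzero quaternion $P$ represents the rotation $\mathbf x\mapsto P\mathbf xP^{-1}$. This convention is conjugate to that of~\cite{peng}. If the rotations of $P$ and $P'$ differ by the angle $\alpha$, the squared error is taken as
\begin{equation}
L(P,P')=4\sin^2\frac{\alpha}{2}=4\left(1-\frac{\ip{P}{P'}^2}{|P|^2|P'|^2}\right).
\end{equation}

Fix unit reference vectors $\rv_1,\rv_2$ at an angle $\theta\in(0,\pi)$, and weights $a_1,a_2>0$ with $a_1+a_2=1$. The true quaternion $q$ is uniform on $S^3$. Given $q$, the unit vectors $\bv_1,\bv_2$ are independent, with densities proportional to
\begin{equation}\label{model}
\exp\left(\bv_l\cdot q\rv_l\bar q/\sigma_l^2\right),\qquad \sigma_l^2=\sigma^2/a_l .
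\end{equation}
Define the following linear maps of $\R^4$:
\begin{equation}
J_lx=-\bv_l\,x\,\rv_l,\qquad K=a_1J_1+a_2J_2,\qquad N=\adj(I-K).
\end{equation}
Each $J_l$ is a symmetric involution with $\ip{q}{J_lq}=\bv_l\cdot q\rv_l\bar q$. Thus $K$ is Davenport's matrix, and its leading unit eigenvector $Q$ is the Wahba solution. The entries of $N$ are cubic in the measurements.

The mean-square error and the excess error of an estimator $P$ are
\begin{equation}
\Risk(P)=E\{L(P,q)\},\qquad \Exc(P)=\Risk(P)-\Risk(Q).
\end{equation}
We recall in Section~\ref{sec51} that $\Exc(P)\ge0$. The trace of the QUEST covariance~\cite{shusteroh} gives
\begin{equation}\label{opt}
\Risk(Q)\sim\sigma^2+\frac{\sigma_1^2+\sigma_2^2}{\sin^2\theta}\qquad(\sigma\to0).
\end{equation}
We call $P$ \emph{efficient} if $\Risk(P)/\Risk(Q)\to1$, or equivalently $\Exc(P)=o(\sigma^2)$.

Throughout, $c$ and $C$ are positive constants that may depend on $\theta$, the weights and the estimator, but not on $\sigma$. The symbol $\asymp$ denotes equality up to such constants.

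\subsection{Polynomial formulas}

A \emph{formula of degree at most $D$} is a map $P:S^2\times S^2\to\R^4$, not identically zero, whose components are polynomials of total degree at most $D$ in $(\bv_1,\bv_2)$. Its coefficients may depend arbitrarily on $\rv_l$ and $a_l$, but not on $\sigma$. No symmetry is assumed.

Every rotation matrix that is a rational function of the measurements arises from a formula. Indeed, the outer product of its unit quaternion with itself is affine in the rotation matrix, and one may take a nonzero column of this product and clear denominators.

Two families, indexed by a constant unit quaternion $p$, play a special role. The first is the quadratic formula
\begin{equation}\label{Sp}
S_p=-\tfrac14\left[\bv_1(\bv_2p-p\rv_2)+(\bv_2p-p\rv_2)\rv_1\right].
\end{equation}
For $p=1$ it equals $S=\sv_1\cdot\dv_2-\dv_1\times\dv_2$, which is Eq.~\eqref{pc} in our convention. Other values of $p$ give its sequential rotations. The second family is the cubic formula $Np$. For $p=1$ this is QUEST with the eigenvalue replaced by the sum of the weights and with no sequential rotation.

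\subsection{Main results}

The following theorems hold in the model above, for all sufficiently small $\sigma$.

\begin{theorem}\label{th1}
The least degree of an efficient formula is five. More precisely:
\begin{enumerate}
\item[A.] Every formula of degree at most $1$ has $\Exc\ge c$.
\item[B.] Every formula of degree at most $2$ has $\Exc\ge c\sigma$, and
\begin{equation}\label{riskS}
\Risk(S)\sim\sqrt{\frac{8}{\pi}}\;\frac{\sqrt{\sigma_1^2+\sigma_2^2}}{\sin\theta}.
\end{equation}
\item[C.] Every formula of degree at most $4$ has $\Exc\ge c\sigma^2$, and $\Exc(Np)\asymp\sigma^2$.
\item[D.] The quintic formula $NS$ has $\Exc(NS)\asymp\sigma^3$.
\end{enumerate}
\end{theorem}

Let $\beta(D)$ be the supremum of the exponents $\beta$ for which some formula of degree at most $D$ has $\Exc=O(\sigma^\beta)$. Define $\beta_{\rm sw}(D)$ in the same way for estimators that switch, by any measurable rule, among a fixed finite set of such formulas.

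\begin{theorem}\label{th2}
For every $D\ge1$,
\begin{equation}\label{sw}
\beta_{\rm sw}(D)=2\lfloor 2D/3\rfloor,
\end{equation}
and four formulas suffice to attain this exponent. Without switching,
\begin{equation}\label{nosw}
\frac43D-\frac{10}{3}\sqrt D-12\;\le\;\beta(D)\;\le\;\frac43D-\frac34\sqrt D+3 .
\end{equation}
\end{theorem}

\begin{theorem}\label{th3}
Fix $\alpha\in(0,\pi)$. Every formula of degree at most $D$ has an attitude error larger than $\alpha$ with probability at least $c\sigma^{2D^2}$. For $D\ge10$ there is a formula of degree at most $D$ for which this probability is at most $C\sigma^{(D-9)^2/9}$. The constants may depend on $\alpha$.
\end{theorem}

Table~\ref{tab1} collects the exponents.

\begin{table}[ht]
\centering
\caption{Best exponent of $\sigma$ in the excess mean-square error}\label{tab1}
\vspace{2mm}
\begin{tabular}{lcccccc}
\hline\hline
Degree $D$ & 1 & 2 & 3 & 4 & 5 & large $D$\\
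\hline
With switching & 0 & 2 & 4 & 4 & 6 & $2\lfloor 2D/3\rfloor$\\
Single formula & 0 & 1 & 2 & 2 & $\ge3$ & $4D/3-\Theta(\sqrt D)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Deterministic Analysis}\label{sec3}

\subsection{Definitions and notations}

Choose the quaternion units $i,j,k$ so that $\rv_1=e^{k\theta/2}i$ and $\rv_2=e^{-k\theta/2}i$. Write the angle between non-collinear measurements as $\theta+2t$, and put $T=\theta+t$. There is a unit quaternion $g$, unique up to sign, such that
\begin{equation}\label{coords}
\bv_1=g\,e^{k(\theta/2+t)}i\,\bar g,\qquad \bv_2=g\,e^{-k(\theta/2+t)}i\,\bar g .
\end{equation}
The noise-free data form the set $\Free=\{t=0\}$. It is the zero set of the quadratic polynomial
\begin{equation}
\delta=\bv_1\cdot\bv_2-\rv_1\cdot\rv_2=-2\sin t\sin T .
\end{equation}
Estimates in $t$ are meant for $0<|t|\le t_0$, with $t_0$ small enough. Both $dg$ and $\vol$ denote the uniform probability measure on $S^3$.

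\subsection{Exact formulas}

For $w\in\R+\R k$ we have $iw=\bar wi$. Hence
\begin{equation}\label{Jaction}
J_{l}(gw)=g\,e^{\pm kt}\,\bar w,\qquad J_{l}(gwi)=g\,e^{\pm kT}\,\bar w\,i,
\end{equation}
with the upper sign for $l=1$. The eigenvalues of $K$ are therefore $\pm\lambda$ and $\pm\mu$, where $\lambda,\mu\ge0$ and
\begin{equation}
\lambda^2=1-4a_1a_2\sin^2t,\qquad \mu^2=1-4a_1a_2\sin^2T .
\end{equation}
Since $\lambda^2-\mu^2=4a_1a_2\sin\theta\sin(\theta+2t)>0$, the leading eigenvalue $\lambda$ is simple. These eigenvalues and the Cayley--Hamilton theorem give
\begin{align}
\det(I-K)&=4a_1^2a_2^2\,\delta^2,\label{det}\\
N&=(I+K)\left\{K^2-\left[(a_1-a_2)^2+4a_1a_2(\bv_1\cdot\bv_2)(\rv_1\cdot\rv_2)\right]I\right\}.\label{Nexplicit}
\end{align}
In particular, the quintic $NS$ is obtained from $S$ with three multiplications by $K$.

By Eq.~\eqref{Jaction}, the TRIAD quaternion $G$ and the Wahba quaternion $Q$ are
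\begin{equation}\label{GQ}
G=g\,e^{kt/2},\qquad Q=G\,e^{k\gamma},\qquad 2\gamma=\arg\left(a_1e^{kt}+a_2e^{-kt}\right)-t=O(t).
\end{equation}
Both are analytic in $(g,t)$, odd in $g$, and orthogonal to $G\rv_1$.

For any estimator $P$, define
\begin{equation}
P^\parallel=\ip{P}{Q},\qquad P^\perp=P-P^\parallel Q,\qquad \tau(P)=|P^\perp|/|P^\parallel| .
\end{equation}
Then $L(P,Q)=4\tau^2/(1+\tau^2)\asymp\min(1,\tau^2)$. Let $B$ be the inverse of $I-K$ on $Q^\perp$, and let $\nu=(1+\lambda)(1-\mu^2)$. Near $t=0$, both $\nu$ and the eigenvalues of $B$ lie between positive constants, while $1-\lambda\sim2a_1a_2t^2$. The spectral decomposition of $N$ yields
\begin{equation}\label{Naction}
NP=\nu\left[P^\parallel Q+(1-\lambda)BP^\perp\right],\qquad \tau(NP)\asymp t^2\,\tau(P).
\end{equation}
This is the classical inverse iteration with the fixed shift $1$.

The simple estimator also has an exact description:
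\begin{equation}\label{Sexact}
S_p=G\left(\xi\sin T-\xi'\sin t\;\rv_1\right),
\end{equation}
where
\begin{equation}
\xi=\ip{\bv_2p}{gke^{-kT/2}i},\qquad \xi'=\ip{\bv_2p}{gke^{-kt/2}}.
\end{equation}

\begin{dev}{Eq.~\eqref{Sexact}}
Let $\Pi_l=(I+J_l)/2$. Eq.~\eqref{Sp} reads $S_p=-[\Pi_1(I-\Pi_2)(\bv_2p)]\,\rv_1$. By Eq.~\eqref{Jaction}, the range of $\Pi_1$ has the orthonormal basis $G$ and $G\rv_1=ge^{kT/2}i$. The range of $I-\Pi_2$ has the orthonormal basis $gke^{-kt/2}$ and $gke^{-kT/2}i$. The projection $\Pi_1$ sends the latter two vectors to $\sin t\,G$ and $\sin T\,G\rv_1$. Multiplication by $-\rv_1$ on the right gives the result.
\end{dev}

For uniform $g$, the quaternion $\bar g\bv_2p=e^{-k(\theta/2+t)}i\,\bar gp$ is uniform, and $\xi,\xi'$ are two of its coordinates in an orthonormal basis. Thus $S_p$ differs from TRIAD by a rotation about the first vector. Given $t$, the tangent of half this angle has exactly a Cauchy distribution, with scale $|\sin t|/\sin T$. Eqs.~\eqref{GQ} and~\eqref{Sexact} also give
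\begin{equation}\label{Sparts}
S_p^\parallel=\xi\sin T\cos\gamma,\qquad |\xi'\sin t|\le|S_p^\perp|\le C|t| .
\end{equation}

\subsection{Factorization of accurate formulas}

\begin{lemma}\label{lemdiv}
If a polynomial of degree at most $D$ vanishes on $\Free$, then on $S^2\times S^2$ it equals $\delta$ times a polynomial of degree at most $D-2$. In particular, it is zero if $D\le1$.
\end{lemma}

\begin{dev}{Lemma~\ref{lemdiv}}
Put $f_1=|\bv_1|^2-1$, $f_2=|\bv_2|^2-1$ and $f_3=\delta$. Their common complex zeros are the pairs with the same nonsingular Gram matrix as $(\rv_1,\rv_2)$. These pairs form one orbit of $SO(3,\C)$, in which the real orbit $\Free$ is Zariski dense. The three gradients are independent on this orbit because $\bv_1,\bv_2$ are. So the $f_l$ generate the ideal of $\Free$, and the given polynomial can be written as $\sum_lH_lf_l$ with real $H_l$.

The leading forms $f_l^0$ of the $f_l$ vanish together only on pairs of proportional isotropic vectors, a set of dimension three in $\C^6$. They are therefore a regular sequence. Suppose that $h=\max_l\deg H_l>D-2$. The parts $H_l^0$ of degree $h$ satisfy $\sum_lH_l^0f_l^0=0$. By regularity, $H_l^0=\sum_{l'}M_{ll'}f_{l'}^0$ for a skew-symmetric matrix $M$ of forms of degree $h-2$. Replacing $H_l$ by $H_l-\sum_{l'}M_{ll'}f_{l'}$ preserves the sum and lowers $h$. We may thus take $h\le D-2$, and the sum equals $H_3\delta$ on $S^2\times S^2$.
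\end{dev}

Dividing a formula by $\delta$ changes the estimate only on a null set. From now on we therefore assume that formulas are \emph{reduced}, meaning that they do not vanish identically on $\Free$. The \emph{order} of a reduced formula is the supremum of the integers $m$ for which $P^\perp=O(t^m)$ uniformly in $g$. Order at least one means that the formula is correct on noise-free data wherever it is nonzero.

\begin{proposition}\label{propfac}
A reduced formula $P$ of degree at most $D$ has order $m\le\lfloor2D/3\rfloor$. With $n=\lfloor m/2\rfloor$,
\begin{equation}\label{fac}
P=N^nU,
\end{equation}
where $U$ is a reduced formula of degree at most $D-3n$ and order $m-2n$. The bound is attained by $N^np$ for $D=3n,\,3n+1$, and by $N^nS_p$ for $D=3n+2$. For $D=3n$, only constant multiples of the formulas $N^np$ attain it.
\end{proposition}

\begin{dev}{Proposition~\ref{propfac}}
The residual of $P$ is
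\begin{equation}\label{resid}
(I-K)P=(1-\lambda)P^\parallel Q+(I-K)P^\perp .
\end{equation}
It is a polynomial of degree at most $D+1$. If $m\ge2$, it is $O(t^2)$. Applying Lemma~\ref{lemdiv} twice gives $(I-K)P=4a_1^2a_2^2\delta^2P_1$ with $\deg P_1\le D-3$. Multiplying by $N$ and using Eq.~\eqref{det} gives $P=NP_1$. The formula $P_1$ is reduced because $P$ is, and it has order $m-2$ by Eq.~\eqref{Naction}. The degree drops at each such step, so $m$ is finite, and repetition yields Eq.~\eqref{fac}. In particular, $D\ge3n$.

Suppose that $U$ has order one. Then Eq.~\eqref{resid} and Lemma~\ref{lemdiv} give
\begin{equation}\label{orderone}
(I-K)U=\delta W,\qquad \deg W\le\deg U-1,\qquad W^\parallel=O(t),\qquad U^\perp=\delta BW^\perp .
\end{equation}
Here $W\not\equiv0$, by Eq.~\eqref{det}. At $t=0$ we have $\ip{W}{g}=0$ for every $g$, so $W$ is not constant. Hence $\deg U\ge2$ and $D\ge3n+2$. In both cases $3m\le2D$.

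By Eqs.~\eqref{Naction} and~\eqref{Sparts}, the formulas $N^np$ and $N^nS_p$ are reduced, with orders $2n$ and $2n+1$. Finally, if $D=3n$ and $m=2n$, then $U$ is constant.
\end{dev}

The order gives a first lower bound on the error. If $P$ has order $m$, then $P^\perp=t^mH(g)+O(t^{m+1})$, where $H$ is analytic and not identically zero. Since $|P|$ is bounded,
\begin{equation}\label{generic}
L(P,Q)\ge c\,t^{2m}
\end{equation}
on any closed ball in $S^3$ on which $H$ has no zero. Finitely many formulas always have such a ball in common.

\section{Singular Layers}\label{sec4}

A formula is $180^\circ$ away from $Q$ where $P^\parallel=0$ and $P\ne0$. We measure the layer around this set by
\begin{equation}
\Lambda_P(t,\eta)=\vol\left\{g:\ |P^\parallel|\le\eta|P|\right\}.
\end{equation}

It is convenient to separate the two measurements. For $\bv_1\ne-\rv_1$, the minimum-angle rotation from $\rv_1$ to $\bv_1$ is represented by
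\begin{equation}
A=1-\bv_1\rv_1,\qquad |A|^2=2(1+\bv_1\cdot\rv_1).
\end{equation}
Put $\ev_2=(\rv_2-\cos\theta\,\rv_1)/\sin\theta$ and $\ev_3=\rv_1\times\ev_2$, and define $x,y$ by
\begin{equation}\label{xy}
A^{-1}\bv_2A=\cos(\theta+2t)\,\rv_1+\sin\theta\,(x\ev_2+y\ev_3).
\end{equation}
Then $(x,y)=\rho(\cos\chi,\sin\chi)$, where $\rho=\sin(\theta+2t)/\sin\theta=1+O(t)$. Up to a common sign,
\begin{equation}\label{fibre}
G=\frac{A}{|A|}\,e^{\rv_1\chi/2},\qquad Q=\frac{A}{|A|}\,e^{\rv_1\chi/2}\,e^{k\gamma}.
\end{equation}
For fixed $t$ and uniform $g$, the variables $\bv_1$ and $\chi$ are independent and uniform.

\subsection{Every formula has a layer}

\begin{proposition}\label{proplow}
Every formula $P$ of degree at most $d$ satisfies
\begin{equation}\label{layerlow}
\Lambda_P(t,\eta)\ge c\,\eta\,|t|^{2d^2}\qquad(0<|t|\le t_0,\ 0<\eta\le1).
\end{equation}
\end{proposition}

The proof combines the sign change along a full turn, as used in~\cite{xiangli}, with two algebraic facts. The ring $\R[S^2]$ of real polynomial functions on the sphere has unique factorization~\cite{swan}. Also, if three polynomials in three variables have finitely many common complex zeros, then the quotient by their ideal has vector-space dimension at most the product of their degrees (B\'ezout's inequality, \cite[Sec.~12.3]{fulton}).

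\begin{dev}{Proposition~\ref{proplow}}
Fix $\bv_1\ne-\rv_1$ such that $P(\bv_1,\cdot)\not\equiv0$. This excludes only a null set. In $\R[S^2]$, write $P(\bv_1,\cdot)=F\tilde P$, where $F$ is scalar and the components of $\tilde P$ have no common prime factor. Degrees add under multiplication in this ring, because the leading form $|\bv_2|^2$ of its defining equation is irreducible. Hence $\deg\tilde P\le d$.

Let $F_1$ be a nonzero component of $\tilde P$. For each prime factor of $F_1$, the real linear combinations of the components that it divides form a proper subspace. Choose a combination $F_2$ outside these finitely many subspaces. Then $F_1$ and $F_2$ are coprime in a factorial ring of Krull dimension two, so $\R[S^2]/(F_1,F_2)$ is a finite-dimensional vector space. Its dimension is at most $2d^2$ by B\'ezout's inequality.

The powers $1,\delta,\dots,\delta^{2d^2}$ are therefore linearly dependent in this quotient. That is, $f(\delta)=H_1F_1+H_2F_2$ for some polynomials $H_1,H_2$ and some nonzero real polynomial $f$ of degree at most $2d^2$. Since $H_1$ and $H_2$ are bounded on the sphere,
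\begin{equation}\label{loj}
|\tilde P|\ge c\,|t|^{2d^2}
\end{equation}
for all $\chi$ and all small $t$.

By Eq.~\eqref{fibre}, the function $\chi\mapsto\ip{\tilde P}{Q}$ changes sign when $\chi$ increases by $2\pi$. It thus has a zero, and its Lipschitz constant is bounded independently of $t$. By Eq.~\eqref{loj}, the inequality $|\tilde P^\parallel|\le\eta|\tilde P|$ holds on an arc of length $c\eta|t|^{2d^2}$. Multiplying by $|F|$ gives the same inequality for $P$.

So far $c$ and $t_0$ depend on $\bv_1$. By countable subadditivity, there is an integer $M$ such that $c=t_0=1/M$ works for a set of $\bv_1$ of positive outer measure. For each $(t,\eta)$, the measure of the admissible $\chi$ is a measurable function of $\bv_1$. Integrating it gives Eq.~\eqref{layerlow}.
\end{dev}

\subsection{A formula with a very thin layer}

The quadratic growth of the exponent in Eq.~\eqref{layerlow} is attained. For an even integer $s\ge2$, define
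\begin{equation}\label{hdef}
v=\frac{1+x}{2},\qquad w=y+\frac vs,\qquad h_1=w^s,\qquad h_2=w-\frac{v^s}{s},
\end{equation}
and
\begin{equation}
V_s=|A|^{2s}A\,(h_1+h_2\rv_1).
\end{equation}
By Eq.~\eqref{xy}, $|A|^2v$ and $|A|^2w$ are polynomials of degree at most three. Thus $V_s$ is a formula of degree at most $3s+1$.

The pair $(h_1,h_2)$ is adapted from the standard extremal examples for effective {\L}ojasiewicz inequalities, see~\cite{jks}. On the curve $h_2=0$, the function $h_1$ is proportional to $v^{s^2}$. The choice of $v$ and $w$ places this high contact at $\chi=\pi$ and creates no other singularity.

\begin{proposition}\label{propthin}
There is $\eta_0>0$ such that
\begin{equation}\label{layerup}
\Lambda_{V_s}(t,\eta)\le C\,\eta\,|t|^{s^2}\qquad(0<|t|\le t_0,\ 0<\eta\le\eta_0).
\end{equation}
\end{proposition}

\begin{dev}{Proposition~\ref{propthin}}
Put $h=(h_1,h_2)$ and
\[
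\Phi=h_1\cos(\chi/2)+h_2\sin(\chi/2).
\]
The quaternion $V_s$ lies in the span of $G$ and $G\rv_1$. By Eqs.~\eqref{GQ} and~\eqref{fibre}, $|V_s^\parallel|=|A|^{2s+1}|\Phi|\cos\gamma$ and $|V_s|=|A|^{2s+1}|h|$. It therefore suffices to bound the length of the set of $\chi$ on which
\begin{equation}\label{bad}
|\Phi|\le2\eta|h| .
\end{equation}
This condition does not involve $\bv_1$.

First let $t=0$ and $|\chi|<\pi$. Then $v=\cos^2(\chi/2)$, $y=\sin\chi$, and
\[
0\le h_2-y=\frac{v-v^s}{s}\le v(1-v)=\frac{y^2}{4}.
\]
So $h_2$ has the sign of $y$, and $h_2\sin(\chi/2)>0$ for $\chi\ne0$. Moreover $h_1\ge0$, with $h_1=s^{-s}$ at $\chi=0$. Hence $\Phi>0$ on $(-\pi,\pi)$. By compactness, for any $\omega_0>0$ we can choose $t_0$ and $\eta_0\le1/4$ so that Eq.~\eqref{bad} forces $|\chi-\pi|\le\omega_0$ modulo $2\pi$.

At $(\chi,t)=(\pi,0)$ we have $v=w=0$ and $\partial\Phi/\partial\chi=-1$. Take $\omega_0$ and $t_0$ so small that, on the corresponding neighborhood,
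\[
x<0,\qquad |v|,|w|\le\tfrac12,\qquad \partial\Phi/\partial\chi\le-\tfrac12,\qquad \sin\tfrac\chi2-\left|\cos\tfrac\chi2\right|\ge\tfrac34 .
\]
Suppose that Eq.~\eqref{bad} holds there. If $|h_2|>|h_1|$, then $|\Phi|\ge\frac34|h_2|>\frac12|h|$, a contradiction. Hence
\[
|w-v^s/s|\le|w|^s\le|w|/2,
\]
which gives $|w|\le|v|^s$ and then $|y|\le|w|+|v|/2\le|v|$. Since $2v=1-\sqrt{\rho^2-y^2}$,
\[
2|v|\le|1-\rho^2|+y^2\le C|t|+|v|/2 .
\]
It follows that $|v|\le C|t|$ and $|h|\le2|w|^s\le C|t|^{s^2}$. Eq.~\eqref{bad} now implies $|\Phi|\le C\eta|t|^{s^2}$. The bound on $\partial\Phi/\partial\chi$ confines $\chi$ to an interval of length $C\eta|t|^{s^2}$.
\end{dev}

\subsection{Affine factors}

The low degrees need a sharper statement than Proposition~\ref{proplow}. Call a map \emph{scalar} if it is a real function times a constant quaternion.

\begin{lemma}\label{lemaff}
Let $W$ be a formula of degree at most one that is either constant or not scalar. Let $F(g,t)$ be real analytic and odd in $g$, with $F(\cdot,0)\not\equiv0$. Then, for all small $|t|$ and $\eta>0$,
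\begin{equation}
\vol\left\{g:\ |F|\le\eta,\ |W|\ge c\right\}\ge c\,\eta .
\end{equation}
\end{lemma}

\begin{dev}{Lemma~\ref{lemaff}}
We first show that the zero set $Z\subset S^3$ of $W$ at $t=0$ has dimension at most one. It is empty for constant $W$, so suppose that $W$ is not scalar. At $t=0$ each component of $W$ is a quadratic form $f(g)$. By Lemma~\ref{lemdiv}, these forms are not all multiples of one form, so they have no common quadratic factor.

Suppose that they have a common linear factor $\ip{p}{g}$. Replacing $g$ by $gk$ in Eq.~\eqref{coords} reverses both measurements, so $f(g)+f(gk)$ is a constant multiple of $|g|^2$. The independent linear forms $\ip{p}{g}$ and $\ip{p}{gk}$ have a common nonzero root, so this constant is zero. Thus $f(g)=-f(gk)$ is also divisible by $\ip{p}{gk}$. All components are then multiples of $\ip{p}{g}\ip{p}{gk}$, which we have excluded. The forms are therefore coprime, and $\dim Z\le1$.

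Choose $g_0\notin Z$ with $F(g_0,0)\ne0$. Then $-g_0\notin Z$ as well. The half great circles from $g_0$ to $-g_0$ are indexed by a two-sphere, and those that meet $Z$ form a closed semialgebraic subset of dimension at most one. Take a closed disc of half circles that miss $Z$. On their union, $|W|\ge c$ for small $t$.

On each of these half circles $F(\cdot,t)$ changes sign, at a distance from the endpoints that is bounded below. Since $F$ is Lipschitz, $|F|\le\eta$ on an arc of length $c\eta$ around the zero. Integration in polar coordinates about $g_0$ completes the proof.
\end{dev}

\section{Development of the Mean-Square Errors}\label{sec5}

\subsection{Reduction to a deterministic average}\label{sec51}

For any estimator $P$, define
\begin{equation}
\ell_P(t)=\int L(P,Q)\,dg .
\end{equation}
Then, for fixed small $t_0$,
\begin{equation}\label{sandwich}
(1-o(1))\,E\{\ell_P(t)\mathbf 1_{|t|\le t_0}\}\le\Exc(P)\le E\{\ell_P(t)\} .
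\end{equation}

\begin{dev}{Eq.~\eqref{sandwich}}
By Eq.~\eqref{model}, the posterior density of $q$ is proportional to $\exp(\ip{q}{Kq}/\sigma^2)$. Reflecting coordinates shows that $M=E\{qq^T\mid\bv_1,\bv_2\}$ is diagonal in an orthonormal eigenbasis of $K$. Exchanging two coordinates shows that its largest eigenvalue $m_0$ belongs to $Q$. The spectral gap of $K$ is bounded below for $|t|\le t_0$, so $m_0\to1$ uniformly there.

Write $P/|P|=\cos\omega\,Q+\sin\omega\,u$, with $u$ a unit quaternion orthogonal to $Q$. The posterior mean of $L(P,q)-L(Q,q)$ is
\[
L(P,Q)\left(m_0-\ip{u}{Mu}\right).
\]
The second factor lies in $[0,1]$ and is at least $2m_0-1$. Finally, rotation invariance makes $g$ uniform given $t$.
\end{dev}

The angular errors of the two measurements have Gaussian tails on the scale $\sigma$, and $2|t|$ is at most their sum. Linearization shows that $2t/\sqrt{\sigma_1^2+\sigma_2^2}$ tends to a standard normal variable, and the tail bound gives convergence of all moments. Thus $E\{|t|^\beta\}\asymp\sigma^\beta$ for each $\beta\ge0$, and the event $|t|>t_0$ has exponentially small probability. By Eq.~\eqref{sandwich}, an upper or lower bound of order $|t|^\beta$ on $\ell_P$ near $t=0$ gives the corresponding bound of order $\sigma^\beta$ on $\Exc(P)$.

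\subsection{Degrees up to five}

This subsection proves the four parts of Theorem~\ref{th1}.

\subsubsection*{Case A}
By Proposition~\ref{propfac}, a formula of degree at most one has order zero. Eq.~\eqref{generic} gives $\ell_P\ge c$.

\subsubsection*{Case B}
Let $P$ have degree at most two. If its order is zero, then $\ell_P\ge c$ again. Otherwise its order is one, and Eq.~\eqref{orderone} gives $(I-K)P=\delta W$ with $W$ affine and nonzero.

The map $W$ is not scalar. Indeed, if $W=fp$, then $W^\parallel=O(t)$ forces $f\ip{p}{g}=0$ on $\Free$, and so $f\equiv0$ by Lemma~\ref{lemdiv}. Also, $P^\parallel\not\equiv0$ at $t=0$, because $P$ is reduced and has order one. Apply Lemma~\ref{lemaff} with $F=P^\parallel$ and $\eta=|t|$. On a set of measure at least $c|t|$ we obtain $|P^\parallel|\le|t|$ and $|W^\perp|\ge c$. There $|P^\perp|=|\delta BW^\perp|\ge c|t|$, so $\tau(P)\ge c$. Hence $\ell_P\ge c|t|$.

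For the estimator $S$, put $\kappa=|\sin t|/\sin T$. A standard Cauchy variable $Y$ satisfies $E\{(1+\kappa^2Y^2)^{-1}\}=(1+\kappa)^{-1}$. Eqs.~\eqref{Sexact} and~\eqref{Sparts} therefore give
\begin{equation}
\ell_S(t)=4\left(1-\frac{\cos^2\gamma}{1+\kappa}\right)=\frac{4|t|}{\sin\theta}+O(t^2).
\end{equation}
Since $E\{|t|\}\sim\sqrt{(\sigma_1^2+\sigma_2^2)/(2\pi)}$ and $\Risk(Q)=O(\sigma^2)$, this yields Eq.~\eqref{riskS}.

For example, take perpendicular reference vectors and $\sigma_1=\sigma_2=1$~mrad. The leading terms give a root-mean-square error of about $48$~mrad for $S$ without sequential rotations, against $1.6$~mrad for $Q$.

\subsubsection*{Case C}
Let $P$ have degree at most four, so that its order is at most two. If the order is at most one, Eq.~\eqref{generic} gives $\ell_P\ge ct^2$.

If the order is two, then $P=NU$ with $U$ affine. At $t=0$ we have $P=\nu U^\parallel Q$, so $U^\parallel\not\equiv0$ there. If $U$ is scalar, replace it by its constant quaternion, which changes the estimate only on a null set. Apply Lemma~\ref{lemaff} with $W=U$, $F=U^\parallel$ and $\eta=t^2$. On a set of measure at least $ct^2$ we obtain $\tau(U)\ge c/t^2$, and so $\tau(P)\ge c$ by Eq.~\eqref{Naction}. Hence $\ell_P\ge ct^2$.

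For the formula $Np$, write $p=zQ+\sqrt{1-z^2}\,u$. The variable $z$ has density $\frac2\pi\sqrt{1-z^2}$. In the eigenbasis of $K$ given by Eq.~\eqref{Jaction}, the vector $u$ is uniform on the unit sphere of $Q^\perp$ and independent of $z$. By Eq.~\eqref{Naction},
\[
\tau(Np)=(1-\lambda)\,|Bu|\,\sqrt{1-z^2}/|z| .
\]
Integrating over $z$ gives $\ell_{Np}\sim8(1-\lambda)E\{|Bu|\}$ as $t\to0$. Since $E\{1-\lambda\}\sim\sigma^2/2$,
\begin{equation}
\Exc(Np)\sim4\sigma^2\,E\{|Bu|\}\big|_{t=0}.
\end{equation}
For equal weights and perpendicular reference vectors, $B$ has eigenvalues $1,1,\frac12$. The excess is then asymptotic to $(1+4\pi/\sqrt{27})\sigma^2$, about $68\%$ of the optimal value $5\sigma^2$.

\subsubsection*{Case D}
Eqs.~\eqref{Naction} and~\eqref{Sparts} give
\[
c|t|^3|\xi'|/|\xi|\le\tau(NS)\le C|t|^3/|\xi| .
\]
The ratio $\xi'/\xi$ is standard Cauchy, and $\xi$ has a bounded density. Integrating $\min(1,\tau^2)$ therefore gives $\ell_{NS}\asymp|t|^3$. Thus $NS$ is efficient, while by Case C no formula of lower degree is. \hfill$\square$

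\subsection{Arbitrary degree with switching}

\begin{dev}{Eq.~\eqref{sw}}
Let $m=\lfloor2D/3\rfloor$. By Proposition~\ref{propfac} and Eq.~\eqref{generic}, any finite set of formulas of degree at most $D$ satisfies $L(P,Q)\ge ct^{2m}$ on a common ball. Whatever the switching rule, $\ell\ge ct^{2m}$.

Conversely, let $p$ run through $1,i,j,k$. Take the four formulas $N^np$ if $m=2n$, and the four formulas $N^nS_p$ if $m=2n+1$. Each has $|P^\perp|\le C|t|^m$. The sum of the four values of $(P^\parallel)^2$ is $\nu^{2n}$ in the first case and $\nu^{2n}\sin^2T\cos^2\gamma$ in the second. Selecting the formula of largest norm thus ensures $|P|\ge c$, and hence $L(P,Q)\le Ct^{2m}$.
\end{dev}

\subsection{Arbitrary degree without switching}

The factorization $P=N^nU$ divides the degree between two tasks. The factor $N^n$ improves the estimate at typical attitudes, and $U$ determines the width of the layer. Plain iteration with constant $U$ gives only the exponent $2n$, about $2D/3$. Spending a degree of order $\sqrt D$ on $U$ nearly doubles this exponent.

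\begin{dev}{the upper bound in Eq.~\eqref{nosw}}
Write $P=N^nU$ as in Proposition~\ref{propfac}, and put $d=D-3n\ge0$. The order of $P$ is at most $2n+1$, so $\ell_P\ge c|t|^{4n+2}$ by Eq.~\eqref{generic}.

Next apply Proposition~\ref{proplow} to $U$ with $\eta=t^{2n}/2$. Since $U$ is reduced, its zeros have measure zero in $g$ for small $t$. Thus $\tau(U)\ge t^{-2n}$ on a set of measure at least $c|t|^{2n+2d^2}$. On that set $\tau(P)\ge c$, by Eq.~\eqref{Naction}. Any exponent $\beta$ attained by $P$ therefore satisfies
\begin{equation}
\beta\le\min\left\{\tfrac43(D-d)+2,\ \ \tfrac23(D-d)+2d^2\right\}.
\end{equation}

Let $d_*$ be the positive root of $3d^2+d=D$. If $d\ge d_*$, the first expression is at most $\frac43(D-d_*)+2$. If $d\le d_*$, the second expression, being convex in $d$, is at most the larger of its endpoint values $\frac23D$ and $\frac43(D-d_*)$. The latter value is the larger, because $d_*\ge1/3$. Since $d_*\ge\sqrt{D/3}-1/6$, in both cases
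\[
\beta\le\frac43D-\frac{4}{3\sqrt3}\sqrt D+\frac{20}{9}\le\frac43D-\frac34\sqrt D+3,
\]
as claimed.
\end{dev}

\begin{dev}{the lower bound in Eq.~\eqref{nosw}}
Consider $P=N^nV_s$ with $n\ge1$, and put $\epsilon=t^{2n}$. By Eq.~\eqref{Naction}, $\tau(P)\le C\epsilon|V_s|/|V_s^\parallel|$. Integrating over level sets and using Proposition~\ref{propthin},
\begin{equation}
\ell_P(t)\le C\int_\epsilon^\infty\Lambda_{V_s}(t,\eta)\,\frac{2\epsilon^2}{\eta^3}\,d\eta
\le C\left(|t|^{2n+s^2}+t^{4n}\right).
\end{equation}
The two terms come from $\eta\le\eta_0$ and $\eta>\eta_0$.

Choose the even integer $s$ with $\sqrt{2D/3}\le s<\sqrt{2D/3}+2$, and let $n=\lfloor(D-1)/3\rfloor-s$. If $n\ge1$, then $P$ has degree at most $3n+3s+1\le D$ and $s^2\ge2n$, so $\beta(D)\ge4n$. This inequality is trivial if $n\le0$. Finally,
\[
4n\ge\frac43D-4\sqrt{2D/3}-12\ge\frac43D-\frac{10}{3}\sqrt D-12,
\]
which completes the proof of Theorem~\ref{th2}.
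\end{dev}

\subsection{Gross errors}

\begin{dev}{Theorem~\ref{th3}}
The Wahba rotation is continuous near the compact set $\Free$. It is therefore within any fixed angle of the true attitude, except with exponentially small probability.

For the lower bound, choose $\alpha'\in(\alpha,\pi)$ and apply Proposition~\ref{proplow} with $\eta=\cos(\alpha'/2)$. Given small $t$, the formula differs from $Q$ by at least $\alpha'$ with probability at least $c|t|^{2D^2}$. Averaging over $t$ gives the claim.

For the upper bound, let $s$ be the largest even integer with $3s+4\le D$. Then $s\ge2$ and $s\ge(D-9)/3$, and $NV_s$ has degree at most $D$. If $NV_s$ differs from $Q$ by more than $\alpha/2$, Eq.~\eqref{Naction} gives $|V_s^\parallel|\le Ct^2|V_s|$. By Proposition~\ref{propthin}, this has probability at most $C|t|^{s^2+2}$ given small $t$. Averaging over $t$ completes the proof.
\end{dev}

\section{Conclusion}\label{sec6}

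The singularity of the simple two-vector estimator is shared by every rational attitude formula: each one makes errors close to $180^\circ$ on data arbitrarily near the noise-free set. For a uniformly distributed attitude and small von Mises--Fisher noise, the cost of this singularity is governed by the degree. Formulas of degree at most four cannot be efficient. The Peng--Choukroun estimator followed by one adjugate step is efficient, and it needs no branch, and no square root to produce the attitude matrix. With sequential rotations, degree three already suffices. At high degree, switching gains $\Theta(\sqrt D)$ in the exponent of the excess error.

These statements are asymptotic in the noise level. They concern exact arithmetic, exact reference vectors and coefficients independent of $\sigma$. The constants depend on the formula, so the high-degree constructions establish exponents and are not proposed as flight algorithms. The exact values of $\beta(D)$ for $D\ge5$, and the sharp coefficient of $\sqrt D$ in Eq.~\eqref{nosw}, are not determined here.

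\end{document}
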